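# Convex penalized estimation without knowledge of the design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression with Gaussian errors of known variance, a uniformly bounded class of regression functions, and an arbitrary design of at most $n$ distinct points. We ask what least squares can achieve with a convex penalty that is fixed before the design is known. The fit is written as a signal plus a square summable "nugget", and the two are penalized jointly. For every bounded class there is one such penalty whose signal estimate attains, on every design, the entropy rate of that design, up to a factor $\log^4 n$. If the class has uniform entropy exponent $\eta>2$, where least squares can be suboptimal, the rate $n^{-2/(2+\eta)}$ is attained with no logarithm. When such a class is also convex, closed and suitably measurable, an ordinary penalized least squares estimator has this rate in integrated error under every atomless design distribution. At the design points the nugget cannot be dispensed with. For dictionaries of polynomial size, the best exponent that an ordinary convex penalty can guarantee over all designs of at most $n$ points is exactly $2/3$. The penalties are obtained by duality, and no efficient algorithm is claimed.

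**Key words:** Convex penalization, irregular design, entropy, minimax rates, nugget kernel, transportation inequalities.

## 1 Introduction

Suppose that we observe $y_i=f(x_i)+\xi_i$, where the $x_i$ are distinct design points, the $\xi_i$ are independent standard normal errors, and $f$ belongs to a known bounded class $\mathcal F$. In penalized least squares one first decides how to measure the roughness of a function, and then applies this measure to whatever design is encountered. Amato, Antoniadis and Pensky (2006) follow this plan with a sum of wavelet kernel norms. Their penalty is convex and makes no reference to the design, and they obtain the usual Besov rate at the design points however these are placed. Their argument rests on a theorem of van de Geer (2000), which needs an entropy of order $\varepsilon^{-\eta}$ with $\eta<2$. We ask whether a penalty with these two properties exists for an arbitrary class.

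The target rates are well understood. They are found by balancing squared approximation error against entropy or code length (Barron and Cover (1991), Yang and Barron (1999), Neykov (2023)), which gives $n^{-2/(2+\eta)}$ for exponent $\eta$. The natural convex procedures can miss them. For $\eta>2$ the general guarantee for least squares is only $n^{-1/\eta}$ (Birgé and Massart (1993)), and further failures on convex sets are given by Chatterjee (2014) and Prasadan and Neykov (2024). For sparse models, Zhang, Wainwright and Jordan (2017) exhibit a design on which all separable convex penalties have a slow rate; see also Bellec (2018).

The general remedies use nets, sieves or aggregation (Barron, Birgé and Massart (1999), Rakhlin, Sridharan and Tsybakov (2017)). Unless the class has good approximations in the supremum norm, these are built from the design or its distribution. Nets built for two almost identical designs may be unrelated, so it is not clear that one convex functional can do the work of all of them.

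We show that it can, up to logarithmic factors, provided the fit contains a nugget component that absorbs part of the noise and is then discarded. For $\eta>2$ the logarithms disappear. The nugget vanishes outside a countable set, so it has no effect on the integrated error under an atomless design distribution. Spikes of this kind are known to be harmless in other settings (Belkin, Rakhlin and Tsybakov (2019)). Here we also prove that, at the design points, ordinary convex penalization can lose a power of $n$. What is new, to our knowledge, is the form of the estimator that attains the rates, together with this lower bound.

Notation is collected in Section 2. Section 3 states the results and describes the construction. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Designs, entropy and the nugget kernel

### 2.1 Designs and complexity bounds

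Let $\mathcal T$ be any set and let $\mathcal F$ be a nonempty class of functions $\mathcal T\to[-M,M]$. A known noise level other than one is removed by rescaling. Fix $n\ge2$. A *design* is a nonempty set $X\subset\mathcal T$ with at most $n$ points.

We identify $\mathbb R^X$ with the functions vanishing outside $X$. We write $\langle z,f\rangle=\sum_x z(x)f(x)$, $|z|^2=\langle z,z\rangle$ and $|f|_X=|f1_X|$. The data are $y=f1_X+\xi$, with $\xi\sim N(0,I_X)$. The norm $|\cdot|_X$ is not divided by the sample size.

Two functions $\alpha(X)$ and $\beta(f)$ with values in $[0,\infty)$ form a *complexity bound* if the following holds. For every design $X$ there are a countable set $\mathcal C_X\subset\mathbb R^X$ and lengths $L_X$ with $\sum_{q\in\mathcal C_X}e^{-L_X(q)}\le1$, such that every $f\in\mathcal F$ has a codeword $q\in\mathcal C_X$ with
$$
|f-q|_X^2+L_X(q)\le\alpha(X)+\beta(f). \tag{1}
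$$
No relation between the codes for different designs is assumed.

Let $N_X(\rho)$ be the number of $|\cdot|_X$-balls of radius $\rho$ needed to cover $\mathcal F$. One may always take $\beta=0$ and
$$
\alpha(X)=1+\inf_{\rho>0}\{\rho^2+\log N_X(\rho)\}, \tag{2}
$$
which we call the entropy rate of the design. The term $\beta$ allows for adaptation to $f$.

We say that $\mathcal F$ has *uniform entropy exponent* $\eta$ if, for some $A$,
$$
\log N_X\big(\varepsilon\sqrt{\#X}\big)\le A\varepsilon^{-\eta}\quad\text{for all finite nonempty }X\subset\mathcal T\text{ and all }\varepsilon>0. \tag{3}
$$

### 2.2 The nugget

The kernel $1\{x=x'\}$ has reproducing kernel Hilbert space $\ell^2(\mathcal T)$, whose elements have countable support. As in kriging, we call a component of the fit lying in this space a nugget. We denote by $\overline{\mathcal F}$ the closed convex hull of $\mathcal F$ in the topology of pointwise convergence. It is compact.

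## 3 Design-free penalized estimation

A *penalty* is a convex function $R:\overline{\mathcal F}\times\ell^2(\mathcal T)\to[0,\infty]$. It may depend on $\mathcal F$ and $n$, but not on the design. The estimator is
$$
(\hat f,\hat v)\in\operatorname*{argmin}_{(g,v)}\Big\{\tfrac12|y-g-v|_X^2+R(g,v)\Big\}. \tag{4}
$$
For the penalties constructed below, the sums $\hat g=\hat f+\hat v$ are exactly the ordinary penalized least squares estimators
$$
\hat g\in\operatorname*{argmin}_g\Big\{\tfrac12|y-g|_X^2+R_1(g)\Big\}, \tag{5}
$$
where $R_1(g)=\min\{R(g_1,v):g_1+v=g\}$ is again convex and independent of the design.

### 3.1 Existence of the penalty and rates of convergence

In the next two theorems the losses of all minimizers are dominated by one measurable variable, so the choice of minimizer is immaterial.

**Theorem 3.1** *Let $\mathcal F$ be bounded by $M$, let $(\alpha,\beta)$ be a complexity bound, and let $0<\nu\le1/2$. There is a penalty $R$ such that (4) always has a solution and, for every design $X$ and every $f\in\mathcal F$,*
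$$
E\Big\{|\hat f-f|_X^2+\nu^{-1}|\hat v-\nu\xi|_X^2\Big\}\le C\,\nu^{-1}\{1+\alpha(X)+\beta(f)\}\log^4n. \tag{6}
$$
*The constant $C$ depends only on $M$.*

The number $\nu$ is the share of the noise absorbed by the nugget. With $\nu=1/2$ there is no smoothing parameter left to choose. For convex classes, (6) can be compared with the minimax risk of the given design,
$$
\mathfrak M(X)=\inf_{\tilde f}\sup_{f\in\mathcal F}E|\tilde f-f|_X^2 .
$$

**Corollary 3.1** *If $\mathcal F$ is convex and bounded by $M$, there is one penalty such that, for every design $X$,*
$$
\sup_{f\in\mathcal F}E|\hat f-f|_X^2\le C(M)\,\{\mathfrak M(X)+1\}\log^5n .
$$

For exponents $\eta>2$, which van de Geer's theorem does not cover, the logarithms can be removed.

**Theorem 3.2** *Let $\mathcal F$ be bounded and satisfy (3) with $\eta>2$. There is a penalty such that (4) always has a solution and, for every design $X$ and every $f\in\mathcal F$,*
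$$
n^{-1}E|\hat f-f|_X^2\le C(A,\eta)\,n^{-2/(2+\eta)} .
$$

For the integrated error there is no need to discard the nugget.

**Theorem 3.3** *In addition to the assumptions of Theorem 3.2, let $\mathcal T$ be a Borel subset of a Euclidean space. Let $\mathcal F=\overline{\mathcal F}$ consist of Borel functions and have a countable subclass that is sequentially dense for pointwise convergence. Then there is a convex $R_1$, depending only on $\mathcal F$ and $n$, with the following property. If $x_1,\dots,x_n$ are drawn independently from any atomless distribution $P$, the estimator (5) satisfies*
$$
\sup_{f\in\mathcal F}E\|\hat g-f\|_{L^2(P)}^2\le C(A,\eta,M)\,n^{-2/(2+\eta)} .
$$

Here the expectation is taken first over the errors and then over the design, as an outer expectation if necessary. The rate is minimax whenever the $L^2(P)$ entropy of $\mathcal F$ has exact order $\varepsilon^{-\eta}$ (Yang and Barron (1999)).

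### 3.2 The price of keeping the fitted values

If the fitted values of (5) are themselves used as the estimate at the design points, a different exponent appears.

**Theorem 3.4** *(i) Let $\mathcal F$ consist of $N$ functions bounded by $M$, and suppose $D=(1+\log N)\log^4n\le n/8$. There is a convex $R_1$ such that, for every design and every $f\in\mathcal F$,*
$$
n^{-1}E|\hat g-f|_X^2\le C(M)\,(D/n)^{2/3}.
$$

*(ii) Let $\mathcal F$ consist of zero and the indicators of the $\lfloor n^{1/3}\rfloor$ equal subintervals of $[0,1)$. There is an absolute $c>0$ such that, for all large $n$ and every proper convex $R_1$ for which (5) has a measurable solution on all designs of at most $n$ points,*
$$
\sup_X\max_{f\in\mathcal F}\,n^{-1}E|\hat g-f|_X^2\ge c\,n^{-2/3}.
$$

For the class in (ii), Theorem 3.1 gives $\hat f$ the rate $n^{-1}\log^5n$. Thus discarding the nugget gains a power of $n$ that no choice of $R_1$ can supply. Note that in (ii) the same $R_1$ must serve all sample sizes up to $n$, as it does in our upper bounds.

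### 3.3 Construction of the penalty

We deduce the existence of the penalty from a probabilistic inequality. Srebro, Sridharan and Tewari (2011) obtain regularizers for online learning from martingale inequalities in a similar spirit. The duality used here is of the weak transport type studied by Gozlan, Roberto, Samson and Tetali (2017).

For a random vector $U$ write $\|U\|=(E|U|^2)^{1/2}$. Take finite sets $\mathcal T_0\subset\mathcal T$ and $\mathcal F_0\subset\mathcal F$. Let $X\subset\mathcal T_0$ be a random design and $f\in\mathcal F_0$ a random function, with any joint law. Given $(X,f)$, let $z\sim N(0,I_X)$. A *stationary pair* consists of $(X,z,f)$ and a second triple $(X',z',f')$ with the same law, the dependence between them being arbitrary. Put
$$
\gamma=E\langle z,f'\rangle,\qquad d=\|z-z'\|,\qquad \delta=\big\|1_X\,E[f'-f\mid X,z,f]\big\| .
$$

**Lemma 3.1** *Let $0<\nu\le1/2$ and $0\le B(X,f)<\infty$. Suppose that every stationary pair satisfies*
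$$
\gamma-\delta^2/8-\nu d^2/16\le EB(X,f). \tag{7}
$$
*Then there is a penalty for which (4) always has a solution and the left side of (6) is at most $8\{B(X,f)+1\}$, for all $X$ and $f$.*

To verify (7) we split $f'$ into a codeword and a remainder. Given a stationary pair, a *quantizer with parameters $(r,h)$* is a family of maps $Q_Y:\mathcal F_0\to\mathbb R^Y$, indexed by designs, such that
$$
\|(g-Q_Yg)1_Y\|\le r,\qquad H(Q_Yg\mid Y)\le h^2
$$
whenever $Y$ has the law of $X$ and $g$ has the law of $f$, whatever their joint law. Here $H$ is Shannon entropy. Put $J=\lceil\log_2n\rceil$.

**Lemma 3.2** *If $Q^0,\dots,Q^J$ are quantizers with parameters $(r_k,h_k)$, then, with $C$ absolute,*
$$
E\langle z,f'-Q^0_Xf'\rangle\le C\Big(\sum_{k=0}^Jr_k\Big)\Big(1+d+\sum_{k=0}^J2^{-k}h_k\Big).
$$

**Lemma 3.3** *If $Q$ is a quantizer with entries in $[-M,M]$ and parameters $r=h=\sqrt D\ge1$, then*
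$$
E\langle z,Q_Xf'\rangle\le C(M)\sqrt D\,\big\{(\delta+\sqrt D)\log^{3/2}n+d\log^2n\big\}.
$$

If $X=X'$, the remainder in Lemma 3.2 is uncorrelated with $z'$ and the bound $r_0d$ is immediate. In general $X$ may carry arbitrary information about $z'$, and the codes for $X$ and $X'$ are unrelated. We therefore never compare the two codes. Both lemmas are proved by showing that a correlation can be doubled with a small loss. An excessive correlation would then, after $J$ doublings, exceed a trivial bound.

## 4 Examples

### 4.1 Sparse expansions

Take any $N$ functions on $\mathcal T$, and let $\mathcal F$ consist of their linear combinations that are bounded by $M$. On any design, the ball of radius $M\sqrt n$ in the span of $k\ge1$ of them has a $1$-net with at most $(1+2M\sqrt n)^k$ points. Give each such point the length $k\log(1+2M\sqrt n)+k\log(2N)$.

Theorem 3.1 then yields one convex penalty with
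$$
n^{-1}E|\hat f-f|_X^2\le C(M)\,\frac{k\log(Nn)\log^4n}{n}
$$
for all $k$, all $k$-sparse $f\in\mathcal F$ and all designs. No eigenvalue condition is involved.

### 4.2 Besov classes

Let $\mathcal F$ contain all functions on $[0,1)$ bounded by $M$. Use periodized compactly supported wavelets, scaled to have supremum norm of order one. As codewords take the finite expansions with coefficients $\theta_{jk}\in n^{-1}\mathbb Z$. Charge a constant for each codeword and $C\{1+j+\log(1+n|\theta_{jk}|)\}$ for each of its terms. Then $\alpha=0$ and $\beta(f)=1+\inf_q\{n\|f-q\|_\infty^2+L(q)\}$ form a complexity bound.

Suppose that $f$ is the sum of its wavelet series and that $\|\theta_{j\cdot}\|_p=O(2^{-j(s-1/p)})$, with $0<p<\infty$ and $s>1/p$. Discard the levels above $C\log n$ and the coefficients smaller than $\varepsilon=n^{-s/(2s+1)}$, and round the others. The number of remaining terms is of order at most
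$$
\sum_j\min\{2^j,\varepsilon^{-p}2^{-j(sp-1)}\}=O(\varepsilon^{-1/s}),
$$
and the uniform error is $O(\varepsilon\log n)$. Hence one penalty attains $n^{-2s/(2s+1)}\log^6n$ for all these $s$ and $p$, on all designs.

### 4.3 A large class without uniform nets

On $[0,1]^m$, multiply the members of a Hölder ball of order $s<m/2$ by the indicators of half-spaces. The resulting class is not totally bounded in the supremum norm. Since half-spaces form a Vapnik–Chervonenkis class, it satisfies (3) with $\eta=m/s>2$. Theorem 3.2 gives the rate $n^{-2s/(2s+m)}$.

## 5 Comments and discussion

For bounded classes, convexity and independence of the design together cost at most logarithmic factors relative to the entropy rate, once a nugget is allowed. The signal and the nugget are penalized jointly, and the penalty comes from a separation argument. We know of no efficient way to evaluate it, so explicit penalties such as the wavelet kernel norms keep their practical advantage.

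The proofs use Gaussian errors with known variance. Replicated design points can be accommodated in Theorem 3.1 by replacing $\mathcal T$ with $\mathcal T\times\{1,\dots,n\}$, so that each replicate has its own nugget value.

We have not tried to optimize the power of the logarithm in (6). We also do not know whether, for $\eta>2$, the fitted values of (5) can attain $n^{-2/(2+\eta)}$ at the design points. Theorem 3.4(ii) does not exclude this.

## Appendix

### Information inequalities

We write $I$ for mutual information, and enlarge the probability space when necessary. Products of vectors are taken coordinatewise.

**(T)** Suppose $z\sim N(0,I_Y)$ given $Y$, and let $\varphi$ be discrete. There is $\tilde z$, with law $N(0,I_Y)$ given $(Y,\varphi)$, such that
$$
\|z-\tilde z\|^2\le2H(\varphi\mid Y).
$$
This is Talagrand's (1996) inequality $W_2^2(\mu,N(0,I))\le2\,\mathrm{KL}(\mu\,\|\,N(0,I))$, applied conditionally. In particular $|E\langle z,\varphi\rangle|\le\sqrt{2H(\varphi\mid Y)}\,\|\varphi\|$ when $\varphi$ is a vector.

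**(M)** Let $\omega$ be a vector of independent uniform signs and let $W$ be any random element. For every vector function $\varphi$,
$$
|E\langle\omega,\varphi(W)\rangle|\le\sqrt{2I(\omega;W)}\,\|\varphi(W)\|. \tag{8}
$$
There is also a uniform sign vector $\tilde\omega$, independent of $W$, with
$$
\|E[\omega-\tilde\omega\mid W,\tilde\omega]\|^2\le8I(\omega;W). \tag{9}
$$
The latter is Marton's (1996) inequality. For a direct proof, put $m_i=E[\omega_i\mid W,\omega_1,\dots,\omega_{i-1}]$. Pinsker's inequality and the chain rule give $\sum_iEm_i^2\le2I(\omega;W)$, which implies (8). Now couple each $\omega_i$ in turn maximally with a fresh uniform sign $\tilde\omega_i$. Then $P(\omega_i\ne\tilde\omega_i\mid W,\tilde\omega)\le E[|m_i|\mid W,\tilde\omega]$, which implies (9).

### Proofs

**Proof of Lemma 3.1.** Let $c(z,f)$ be a real function of a finitely supported vector $z$ and of $f\in\mathcal F$. For $z\in\mathbb R^X$ and $\kappa>0$ define
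$$
\Lambda_c^\kappa(X,z,f)=\sup_\pi\Big\{\langle z,u\rangle-\tfrac18|u|_X^2-\int\big[\kappa|z'-z|^2+c(z',f')\big]d\pi+c(z,f)\Big\}. \tag{10}
$$
Here $\pi$ ranges over finitely supported distributions of $(z',f')$, and $u=\int f'd\pi-f$. The quantity (10) is nonnegative and convex in $c$. In Steps 1 and 2 we find $c$ such that
$$
E\Lambda_c^{\nu/8}(X,\xi,f)\le B(X,f)+1\quad\text{for all }X,f. \tag{11}
$$

*Step 1: finite sets.* Restrict everything to $\mathcal T_0$ and $\mathcal F_0$, and put $\kappa=\nu/16$. Fix a law of $(X,f)$, and let $\mu$ be the resulting law of $(z,f)$. Consider all joint laws $K$ of $(X,z,f)$ and $(z',f')\in\mathbb R^{\mathcal T_0}\times\mathcal F_0$ with the given first marginal. Set
$$
\mathcal L(K)=\gamma-\delta^2/8-\kappa d^2 .
$$

This functional is concave and weakly upper semicontinuous. Indeed $\gamma$ is linear and continuous, because the first marginal is fixed and $f'$ is bounded. The term $d^2$ is linear and lower semicontinuous. Finally $\delta^2$ is the supremum of $E\{2\langle\theta,f'-f\rangle-|\theta|^2\}$ over bounded continuous $\theta(X,z,f)\in\mathbb R^X$.

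Since $\gamma\le\sqrt n\,\delta$, we have $\mathcal L\le2n-\kappa d^2$. The upper level sets of $\mathcal L$ are therefore tight, hence compact. It follows that
$$
\Phi(\mu')=\sup\{\mathcal L(K):K\text{ has second marginal }\mu'\}
$$
is concave and weakly upper semicontinuous on the finite signed measures. If $\mu'=\mu$, we obtain a stationary pair by letting $X'$ be the support of $z'$. Thus $0\le\Phi(\mu)\le EB$ by (7).

The Fenchel–Moreau theorem gives a bounded continuous $c$ with $\Phi(\mu')\le EB+\frac12+\int c\,d(\mu'-\mu)$ for all $\mu'$. That is,
$$
\mathcal L(K)-Ec(z',f')+Ec(z,f)\le EB+\tfrac12\quad\text{for all }K .
$$
The supremum (10) is a supremum of continuous functions of $z$, so it may be restricted to countably many $\pi$. Choose pointwise the best among finitely many of these and the point mass at $(z,f)$, and apply monotone convergence. This gives $E\Lambda_c^\kappa(X,z,f)\le EB+\frac12$.

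There are finitely many pairs $(X,f)$, and $E\Lambda_c^\kappa(X,\xi,f)$ is finite and convex in $c$. By finite-dimensional separation, a single $c$ satisfies $E\Lambda_c^\kappa(X,\xi,f)\le B(X,f)+1$ for all of them.

Replace this $c$ by
$$
\tilde c(z,f)=\inf_{z''}\{c(z'',f)+\nu|z-z''|^2/8\}.
$$
We have $\tilde c\le c$ and $|z'-z|^2+|z'-z''|^2\ge|z''-z|^2/2$. Hence $\Lambda_{\tilde c}^{\nu/8}\le\Lambda_c^{\nu/16}$. So (11) holds on the finite sets for a function $c$ such that $c(\cdot,f)-\nu|\cdot|^2/8$ is concave. From now on write $\Lambda=\Lambda_c^{\nu/8}$.

*Step 2: passage to the limit.* Let $(\mathcal T_0,\mathcal F_0)$ increase through the finite subsets. Fix a design $X_0$ and $f_0\in\mathcal F$. By (11), for each $f\in\mathcal F_0$ there is $z_f\in\mathbb R^{X_0}$ with
$$
|z_f|^2+\Lambda(X_0,z_f,f)\le n+B(X_0,f)+1 .
$$
Normalize $c$ by $c(z_{f_0},f_0)=0$. Point masses in (10) give
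$$
c(z',f')\ge c(z_f,f)-C_f-\nu|z'|^2/4,
$$
with $C_f$ independent of the finite sets. Taking $(z',f')=(z_{f_0},f_0)$ bounds $c(z_f,f)$ from above. Taking $f=f_0$ gives
$$
c(z',f')\ge-C_{f_0}-\nu|z'|^2/4. \tag{12}
$$

A concave function $\phi$ satisfies $\phi(z)\le2\phi(z_f)-\phi(2z_f-z)$. Hence, for each $f$ and each finite $Y$, the functions $c(\cdot,f)$ are eventually locally bounded on $\mathbb R^Y$, uniformly in the finite sets. By concavity they are also locally equi-Lipschitz. Tychonoff's theorem gives a subnet converging pointwise, and so locally uniformly on each $\mathbb R^Y$.

The limit satisfies (12). It also satisfies (11). To see this, first restrict (10) to finitely many $\pi$, take the positive part, and integrate over a compact set of values of $\xi$. There the convergence is uniform. Then apply monotone convergence, using countably many $\pi$ as before.

*Step 3: the penalty.* Put $\lambda=1-\nu$ and define
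$$
R_0(g,v)=\inf\Big\{\lambda\int\big[c(z',f')+\tfrac\nu2|z'|^2\big]d\pi:\ \int f'd\pi=g,\ \ \nu\int z'd\pi=v\Big\}.
$$
Let $R$ be the lower semicontinuous envelope of this convex function, with $\ell^2(\mathcal T)$ carrying the weak topology. By (12), $R(g,v)\ge\lambda\{|v|^2/(4\nu)-C_{f_0}\}$. So $R$ has compact sublevel sets, and the minima in (4) and in the definition of $R_1$ are attained. Adding a constant makes $R$ nonnegative without changing the estimator.

Let $y=f1_X+\xi$. For a distribution $\pi$ representing $(g,v)$, put
$$
u=g-f,\qquad w=\int z'd\pi-\xi,\qquad V=\int|z'-\xi|^2d\pi\ \ge|w|^2 .
$$
Let $S(\pi)$ be $\frac12|y-g-v|_X^2$ plus the cost of $\pi$ in the definition of $R_0$. Let $S_0$ be its value for the point mass at $(\xi,f)$. Since $y-g-v=\lambda\xi-u-\nu w$ on $X$, expanding the squares gives
$$
S(\pi)-S_0=\tfrac12|u+\nu w|_X^2+\lambda\Big\{\tfrac\nu2V-\langle\xi,u\rangle+\int c\,d\pi-c(\xi,f)\Big\}.
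$$
As $\nu\le1/2$, we have $\frac14|u|_X^2\le\frac12|u+\nu w|_X^2+\frac\nu4V$. Together with (10), this gives
$$
\lambda^{-1}\{S(\pi)-S_0\}\ge\tfrac18|g-f|_X^2+\tfrac1{8\nu}|v-\nu\xi|_X^2-\Lambda(X,\xi,f).
$$
This bounds $R_0$ from below by a continuous function, so the same bound holds for $R$. The minimum in (4) is at most $S_0$. Hence every minimizer satisfies
$$
|\hat f-f|_X^2+\nu^{-1}|\hat v-\nu\xi|_X^2\le8\Lambda(X,\xi,f),
$$
and (11) completes the proof. ∎

**Proof of Lemma 3.2.** Call $(X,z,f;Y,w)$ a *link* if $(X,z,f)$ has the law of a triple of the stationary pair and $(Y,w)$ has the law of $(X,z)$. Its length is $l=\|z-w\|$. Its gain for a quantizer $Q$ is $\Gamma=E\langle w,f-Q_Yf\rangle$. The left side of the lemma is the $Q^0$-gain of the link $(X',z',f';X,z)$, which has length $d$.

Let $Q$ and $\tilde Q$ have parameters $(r,h)$ and $(\tilde r,\tilde h)$. From a link of length $l$ and $Q$-gain $\Gamma$ we construct a link whose length and $\tilde Q$-gain satisfy
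$$
\tilde l\le2l+3h,\qquad\tilde\Gamma\ge2\Gamma-C(r+\tilde r)(l+h+\tilde h). \tag{13}
$$

*Reflection.* Put $q=Q_Yf$. By (T) there is $\tilde w$, standard Gaussian on $Y$ given $(Y,q)$, with $\|w-\tilde w\|\le\sqrt2h$. The triples $(Y,q,\tilde w)$ and $(Y,q,-\tilde w)$ have the same law. We can therefore draw a second copy of all the variables, marked by a star, with $(Y_*,q_*,\tilde w_*)=(Y,q,-\tilde w)$. Then
$$
\|w+w_*\|\le3h,\qquad\|(f-f_*)1_Y\|\le2r .
$$
The new link is $(X,z,f;Z,t)$, where $Z=X_*$ and $t=-z_*$. We have $\|t-w\|\le l_1:=l+3h$, which gives the bound on $\tilde l$.

*The new gain.* Put
$$
e=(f-\tilde Q_Zf)1_Z,\qquad e_*=(f_*-\tilde Q_Zf_*)1_Z,\qquad\varphi=\tilde Q_Zf-\tilde Q_Zf_* .
$$
The vector $t$ is centred given $(Z,f_*)$, so $E\langle t,e_*\rangle=0$. It is supported on $Z$, so
$$
\tilde\Gamma=E\langle t,(e-e_*)1_{Z\setminus Y}\rangle+E\langle t,(f-f_*)1_Y\rangle-E\langle t,\varphi1_Y\rangle. \tag{14}
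$$
Outside $Y$ we have $t=t-w$. The first term is therefore at least $-2\tilde rl_1$. The second term is at least
$$
E\langle w,f-q\rangle+E\langle w_*,f_*-q\rangle-E\langle w+w_*,f_*-q\rangle-2rl_1\ \ge\ 2\Gamma-3hr-2rl_1 .
$$

For the third term, note that $H(\varphi\mid Z)\le2\tilde h^2$ and $\|\varphi1_Y\|\le2r+2\tilde r$. By (T) choose $\tilde t$, standard Gaussian on $Z$ given $(Z,\varphi)$, with $\|t-\tilde t\|\le2\tilde h$. Let $\mathcal G$ be generated by $Z$, $\varphi$ and the absolute values of the coordinates of $\tilde t$. Put $p_x=P(x\in Y\mid\mathcal G)$. Since $E[\tilde t(x)\mid\mathcal G]=0$,
$$
\big|E[\tilde t(x)1_{x\in Y}\mid\mathcal G]\big|=\big|E[\tilde t(x)1_{x\notin Y}\mid\mathcal G]\big|\le|\tilde t(x)|\min(p_x,1-p_x)\le|\tilde t(x)|\sqrt{p_x(1-p_x)} .
$$
The Cauchy–Schwarz inequality now gives $E\langle\tilde t,\varphi1_Y\rangle\le\|\varphi1_Y\|\,\|\tilde t1_{Z\setminus Y}\|$. Hence
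$$
E\langle t,\varphi1_Y\rangle\le(2r+2\tilde r)(l_1+4\tilde h).
$$
Inserting the three bounds in (14) proves (13).

*Iteration.* Apply (13) successively to $Q^0,\dots,Q^J$, obtaining lengths $l_k$ and gains $\Gamma_k$, with $l_0=d$. Then $2^{-k}l_k\le d+3\sum_j2^{-j}h_j$, and $\Gamma_J\le\sqrt n\,r_J$. Therefore
$$
\Gamma_0\le2^{-J}\sqrt n\,r_J+C\sum_{k<J}2^{-k}(r_k+r_{k+1})(l_k+h_k+h_{k+1}),
$$
which gives the lemma. ∎

**Proof of Lemma 3.3.** Constants here depend only on $M$. Write $z=a\omega$, where $a$ is the vector of absolute values and $\omega$ is the vector of signs, completed by fresh uniform signs outside $X$. Then $\omega$ is uniform and independent of $(a,f)$, and $a$ determines $X$ almost surely. Define $a'$ from $z'$ in the same way.

The Gaussian tail bound gives $E(\max_xa(x)^2-6\log n)_+\le2n^{-2}$. Hence, for any random $\varphi$ with entries in $[-2M,2M]$,
$$
\|a\varphi\|^2\le6\log n\,\|\varphi1_X\|^2+8M^2/n. \tag{15}
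$$
In particular $\|a(g-Q_Xg)\|\le\rho:=C\sqrt{D\log n}$ whenever $g$ has the law of $f$.

Call $(a,f,\omega,a',f')$ a *move* if $(a,f,\omega)$ has the law just described and $(a',f')$ has the law of $(a,f)$. Its gain, drift and length are
$$
\Gamma=E\langle a\omega,f'-f\rangle=E\langle a\omega,f'\rangle,\qquad b=\big\|a\,E[f'-f\mid a,f,\omega]\big\|,\qquad l=\|a-a'\| .
$$
Its information is $I(\omega;a,f,a',f')$. We use two operations on moves.

*Compression.* Put $q=Q_Xf'$. Redraw $(a',f')$ from its conditional law given $(a,f,q)$, independently of $\omega$, and call the result $(\tilde a,\tilde f)$. The length is unchanged. The drift increases by at most $2\rho$, since $\|a(f'-q)\|$ and $\|a(\tilde f-q)\|$ are at most $\rho$. Moreover
$$
I(\omega;a,f,q,\tilde a,\tilde f)=I(\omega;q\mid a,f)\le h^2 .
$$
By (8), the new gain is at least $E\langle a\omega,q\rangle-\sqrt2h\rho$. If the original move had information at most $2h^2$, then (8) also gives $E\langle a\omega,q\rangle\ge\Gamma-2h\rho$. In that case compression loses at most $4h\rho$ of the gain.

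*Concatenation.* Take a move $(a_0,f_0,\omega_0,a_1,f_1)$ with information at most $h^2$, and put $W=(a_0,f_0,a_1,f_1)$. Obtain $\omega_1$, independent of $W$, from (9). Draw $(a_2,f_2)$ by applying the transition kernel of the same move to $(a_1,f_1,\omega_1)$.

Then $(a_0,f_0,\omega_0,a_2,f_2)$ is a move of length at most $2l$. By data processing,
$$
I(\omega_0;a_2,f_2\mid W)\le I(\omega_1;a_2,f_2\mid W)=I(\omega_1;W,a_2,f_2)\le h^2 ,
$$
so its information is at most $2h^2$. Let $\Delta=E[f_2-f_1\mid a_1,f_1,\omega_1]$. We have $\|a_0\Delta\|\le b+2Ml$, so the new drift is at most $2b+2Ml$.

Writing $a_0\omega_0=a_1\omega_1+(a_0-a_1)\omega_1+a_0(\omega_0-\omega_1)$, we see that the new gain equals
$$
2\Gamma+E\langle\omega_1,(a_0-a_1)(f_2-f_1)\rangle+E\langle\omega_0-\omega_1,a_0\Delta\rangle .
$$
By (8) the second term is at least $-2\sqrt2Mhl$. Since $a_0\Delta$ is a function of $(W,\omega_1)$, (9) shows that the third term is at least $-\sqrt8h(b+2Ml)$.

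*Iteration.* Compress the move given by the stationary pair. By (15), the result satisfies
$$
E\langle z,Q_Xf'\rangle\le\Gamma_0+\sqrt2h\rho,\qquad b_0\le C\sqrt{\log n}\,(\delta+\sqrt D),\qquad l_0\le d .
$$
Now concatenate and compress $J$ times. The information stays at most $h^2$, and
$$
\Gamma_{k+1}\ge2\Gamma_k-Ch(b_k+l_k+\rho),\qquad b_{k+1}\le2b_k+2Ml_k+2\rho,\qquad l_{k+1}\le2l_k .
$$
Thus $2^{-k}l_k\le d$ and $2^{-k}b_k\le b_0+kMd+2\rho$. Since $\Gamma_J\le Mn$, we obtain
$$
\Gamma_0\le M+ChJ(b_0+Jd+\rho).
$$
With $h=\sqrt D$ this is the assertion. ∎

**Proof of Theorem 3.1.** Given a stationary pair, put $D=1+E\alpha(X)+E\beta(f)$. Let $Q_Yg$ be a codeword satisfying (1), with its entries clipped to $[-M,M]$. Clipping increases neither the error nor the entropy, and entropy is at most expected code length. Because (1) is additive in the design and the function, $Q$ is a quantizer with $r=h=\sqrt D$.

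Add Lemma 3.2, with all $Q^k=Q$, to Lemma 3.3. This gives
$$
\gamma\le C\sqrt D\,\{(\delta+\sqrt D)\log^{3/2}n+d\log^2n\}.
$$
Maximizing over $\delta$ and $d$, we find $\gamma-\delta^2/8-\nu d^2/16\le C\nu^{-1}D\log^4n$. So Lemma 3.1 applies with $B(X,f)=C\nu^{-1}\{1+\alpha(X)+\beta(f)\}\log^4n$. ∎

**Proof of Corollary 3.1.** Fix $X$ and put $\rho^2=9\{\mathfrak M(X)+1\}$. Suppose that a ball of radius $2t$, with $t\ge\rho$, contains $N\ge2$ members of $\mathcal F$ that are $t$-separated. Shrink them towards one of their number by the factor $\rho/t$. By convexity this gives a $\rho$-separated subset of $\mathcal F$ with diameter at most $4\rho$. Fano's inequality yields
$$
\mathfrak M(X)\ge\frac{\rho^2}4\Big(1-\frac{8\rho^2+\log2}{\log N}\Big),
$$
and hence $\log N\le18\rho^2$.

Halving the radius repeatedly, starting from $M\sqrt n$, we get $\log N_X(\rho)\le C(M)\rho^2\log n$. Now apply Theorem 3.1 with (2) and $\nu=1/2$. ∎

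**Proof of Theorem 3.2.** Put $\varepsilon=n^{-1/(2+\eta)}$ and $r=\varepsilon\sqrt n\ge1$, so that $r^2=\varepsilon^{-\eta}$. By (3), for every $t>0$ there is a quantizer $Q^{[t]}$ with parameters $(tr,\sqrt A\,rt^{-\eta/2})$. For $t\varepsilon\ge M$ we take $Q^{[t]}=0$.

Apply Lemma 3.2 with $t=(k+1)^{-2}$ at stage $k$. Both sums in the lemma are at most $Cr$, so
$$
E\langle z,f'-Q_X^{[1]}f'\rangle\le Cr(d+r).
$$
For the codeword, telescope over $t=2^j$ and use (T):
$$
E\langle z,Q_X^{[1]}f'\rangle=\sum_{j\ge0}E\big\langle z,Q_X^{[2^j]}f'-Q_X^{[2^{j+1}]}f'\big\rangle\le Cr^2\sum_{j\ge0}2^{j(1-\eta/2)}\le Cr^2 .
$$
The series converges because $\eta>2$. Hence (7) holds with $\nu=1/2$ and $B=Cr^2$, and Lemma 3.1 applies. ∎

**Proof of Theorem 3.3.** Take the penalty of Theorem 3.2. The design points are almost surely distinct. The nugget has countable support, so $\hat g=\hat f$ $P$-almost everywhere, and $\hat f\in\mathcal F$. Put
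$$
U=\sup_{g\in\mathcal F}\big(\|g-f\|_{L^2(P)}-2n^{-1/2}|g-f|_X\big)_+ .
$$
Theorem 11.2 of Györfi, Kohler, Krzyżak and Walk (2002) states that
$$
P(U>t)\le3\,E\mathcal N(c_1t)\,\exp(-c_2nt^2/M^2).
$$
Here $\mathcal N$ is the covering number of $\mathcal F$ in the normalized empirical norm of $2n$ sample points, and $c_1,c_2$ are absolute. By (3) and integration, $EU^2\le Cn^{-2/(2+\eta)}$. Finally,
$$
\|\hat g-f\|_{L^2(P)}^2\le8n^{-1}|\hat f-f|_X^2+2U^2,
$$
and Theorem 3.2 bounds the first term conditionally on the design. ∎

**Proof of Theorem 3.4.** (i) Use Theorem 3.1 with $\alpha=\log N$ and $\beta=0$. Since $\hat g-f=(\hat f-f)+(\hat v-\nu\xi)+\nu\xi$,
$$
E|\hat g-f|_X^2\le CD/\nu+3\nu^2n .
$$
Take $\nu=(D/n)^{1/3}\le1/2$.

(ii) By convexity, a solution $g$ of (5), with residual $r=(y-g)1_X$, satisfies $R_1(g')\ge R_1(g)+\langle r,g'-g\rangle$ for all $g'$. Any two solutions, for any two designs and data vectors, therefore satisfy
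$$
\langle r-r',g-g'\rangle\ge0. \tag{16}
$$

Suppose the assertion is false. Then along a subsequence there are penalties with $E|\hat g-f|_X^2\le\tau$ for all $X$ and $f$, where $1\le\tau=o(n^{1/3})$. Put
$$
K=\lfloor n^{1/3}\rfloor,\qquad m=\lfloor n/K\rfloor,\qquad k=\lceil(\tau n^{1/3})^{1/2}\rceil .
$$
Then $\tau/K$, $\tau/k$ and $k/\sqrt m$ all tend to zero.

Let $X$ have $m$ points in each interval, and let $g^0$ be the solution for the data $\xi$. Some interval $V$ satisfies $E|g^0|_{X\cap V}^2\le\tau/K$. Choose a uniformly random $k$-subset $S$ of $X\cap V$, and put $Z=(X\cap V)\setminus S$. Let $g$ be the solution for the design $X\setminus Z$ and the data $1_V+\xi$ on it. Given $S$, the function $g$ is independent of $\xi1_Z$.

We first show that $g$ is large on $Z$. Take $x$ uniformly from $Z$, and let $g^+$ be the solution after the observation $1+\xi(x)$ at $x$ is added. By (16),
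$$
\{1+\xi(x)-g^+(x)\}\{g^+(x)-g(x)\}\ge0 ,
$$
so $g^+(x)$ lies between $g(x)$ and $1+\xi(x)$. We have $P(\xi(x)\le-1/2)>1/4$, and $x$ is uniformly distributed within $S\cup\{x\}$. Hence
$$
\tfrac1{16}P\{g(x)\le1/2\}\le E\{g^+(x)-1\}^2\le\tau/(k+1)\to0 .
$$
By Markov's inequality, $|g|_Z^2\ge(m-k)/8$ with probability tending to one.

Next apply (16) to $g$ and $g^0$. The points of $X\setminus Z$ contribute
$$
\langle1_S,g-g^0\rangle-|g-g^0|_{X\setminus Z}^2\le k/4 .
$$
Therefore $\langle(\xi-g^0)1_Z,g-g^0\rangle\le k/4$. On the event $|g|_Z>0$ this gives
$$
\frac{\langle\xi1_Z,g\rangle}{|g|_Z}\le|g^0|_Z+\frac{k/4+|\xi|_Z\,|g^0|_Z}{|g|_Z}.
$$
The right side tends to zero in probability, because $|g^0|_Z=o_P(1)$, $|\xi|_Z=O_P(\sqrt m)$ and $k=o(\sqrt m)$. Given $S$ and $g$, the left side is standard normal. This is a contradiction. ∎

## References

Amato, U., Antoniadis, A. and Pensky, M. (2006). Wavelet kernel penalized estimation for non-equispaced design regression. *Statist. Comput.*, **16**, 37–55. Also IAP Technical Report 0426.

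Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, **113**, 301–413.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, **37**, 1034–1054.

Belkin, M., Rakhlin, A. and Tsybakov, A. (2019). Does data interpolation contradict statistical optimality? *Proceedings of AISTATS*.

Bellec, P. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, **97**, 113–150.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*, **42**, 2340–2381.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. (2017). Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, **273**, 3327–3405.

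Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, **6**, 556–571.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, **69**, 1244–1260.

Prasadan, A. and Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

Rakhlin, A., Sridharan, K. and Tsybakov, A. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*, **23**, 789–824.

Srebro, N., Sridharan, K. and Tewari, A. (2011). On the universality of online mirror descent. *Advances in Neural Information Processing Systems*, **24**.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, **6**, 587–600.

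Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27**, 1564–1599.

Zhang, Y., Wainwright, M. and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, **11**, 752–799.
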